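\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\one}{\mathbf{e}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\W}{\mathcal{W}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\title{A Forward Equation and the Inverse Problem for De Finetti's Poissonian Dividend Control under Markov Additive Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider De Finetti's problem with capital injection and with dividends paid at Poisson times. The surplus is an integrable finite-state Markov additive process with jumps of either sign, none of whose L\'evy components is a subordinator or a driftless compound Poisson process. We show that the solution evolves with the cost of capital according to a forward equation that has the same form in all these models. Its coefficients are price sensitivities of two values of the firm, taken at zero surplus and at the dividend barrier. The fundamental matrix of the equation gives the optimal barriers, the value function below them and the potential measure at decision times. An explicit limit of the same matrix recovers the matrix exponent of the surplus. Hence, for given decision, discount and switching rates, the two values, as functions of regime-dependent prices, determine every L\'evy triplet and every switching jump. The optimal barriers alone also determine the process, if they are known for all regime-dependent prices and for decision and discount rates in some open set. At fixed rates they may fail even to detect downward jumps.
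\end{abstract}

\section{Introduction}\label{sec:intro}

A company has to decide how much cash to keep and how much to distribute. De Finetti \cite{DF} formulated this choice as a stochastic control problem. In its bail-out version the shareholders must cover every deficit, at a cost greater than one per unit.

The form of the optimal bail-out strategy is now well understood. Double barrier strategies are optimal for spectrally negative \cite{APP}, spectrally positive \cite{BKY} and two-sided \cite{Noba21} L\'evy processes, and the barrier becomes regime-dependent for Markov additive processes (MAPs) \cite{NPY,WYY,MNPY}. For dividends paid at Poisson times, spectrally negative MAPs are treated by Mata et al.\ \cite{Mata} and spectrally positive ones by Bo, Wang and Yan \cite{BWY}. Recently Noba \cite{Noba26} proved barrier optimality for general MAPs and renewal decision times.

Less is known about the solution itself. In \cite{BWY}, scale functions and excursion theory give the performance and the potential measure of a barrier strategy in one regime. The regimes are then joined by a fixed point iteration, which is run afresh to tabulate the barriers for each cost of capital and each decision intensity. With jumps in both directions scale functions are unavailable, and \cite{Noba26} leaves the explicit computation of the relevant transforms for MAPs to future work. The tables in \cite{BWY} suggest two questions. How are the solutions for different costs of capital related? And do the barriers and values, viewed as functions of these parameters, determine the surplus process?

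We answer both questions for integrable finite-state MAPs whose L\'evy components are neither subordinators nor driftless compound Poisson processes. The answer is easiest to describe with one regime. Let $V(x;s)$ be the value when capital costs $s>1$, let $b(s)$ be the optimal barrier, and put $V_0(s)=V(0;s)$ and $V_\infty(s)=V(b(s);s)-b(s)$. Then, with second derivatives in $s$ understood as measures,
\begin{equation}\label{eq:intro}
V_{ss}=V_0''\,V_{xs}+V_\infty''\,(V_x-sV_{xs}),\qquad sV_\infty''-V_0''=b'.
\end{equation}
This equation is local although the process may jump, and the L\'evy triplet does not appear in it. Solving it and letting $s\to\infty$ recovers the characteristic exponent. Thus, for given discount and decision rates, any two of the curves $b$, $V_0$, $V_\infty$ determine the L\'evy process. With $n$ regimes we obtain a $2n\times2n$ system and an inversion formula for the whole MAP, in terms of sensitivities to regime-dependent prices (Theorems \ref{thm:main} and \ref{thm:values}). We also show that the barriers alone determine the MAP if prices and rates all vary, and need not do so if the rates are fixed (Theorem \ref{thm:barriers}).

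The closest earlier work is that of Fourati \cite{F1,F2}. For a single, continuously observed L\'evy process she derived a $2\times2$ linear system in the width of an interval, and related two-sided exit to Krein's strings and to inverse scattering. Our system is of the same kind. It differs in allowing several regimes with different barriers and Poisson decision times, and above all in having optimal values as its coefficients. The use of a forward equation in a contract parameter to recover a model goes back to Dupire \cite{Dupire}, and inverse optimal stopping problems for one-dimensional diffusions are studied in \cite{HK,Klimmek}. We know of no earlier identification theorem for dividend problems with two-sided jumps. Our proofs borrow the pathwise differentiation of barrier strategies from \cite{Noba21} and the link between reflected control and optimal stopping from \cite{KS}. The proof of Theorem \ref{thm:barriers}(i) extends to MAPs the theorem of Kwa\'snicki \cite{Kw} that a nontrivial space-time Wiener--Hopf factor determines a L\'evy process, and follows his idea of analytic continuation to a half-plane.

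Section \ref{sec:model} states the problem and the results. Section \ref{sec:aux} studies barrier strategies and an auxiliary stopping problem, and Section \ref{sec:proofs} proves the main results. Section \ref{sec:one} specializes them to one regime. Two lemmas on L\'evy processes are in Appendix \ref{app:A}, and the counterexample is in Appendix \ref{app:B}.

\section{Problem Formulation and Main Results}\label{sec:model}

Let $Y$ be a Markov chain on $I=\{1,\dots,n\}$ with generator $\Lambda=(\lambda_{ij})$, and put $\lambda_i=-\lambda_{ii}$. While $Y=i$, the surplus $X$ moves as a L\'evy process $X^i$. At a switch from $i$ to $j$ it makes an independent jump distributed as $J_{ij}$. No sign is imposed on any jump. Throughout the paper we assume:

\medskip
\noindent\textbf{(A)} All $X^i_1$ and $J_{ij}$ are integrable, and no $X^i$ is a subordinator or a driftless compound Poisson process.
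\medskip

\noindent This covers the model of \cite{BWY}. The law of $(X,Y)$ is specified by the matrix exponent
\[
F_{ii}(\theta)=\log\Ex[e^{\theta X^i_1}]-\lambda_i,\qquad F_{ij}(\theta)=\lambda_{ij}\Ex[e^{\theta J_{ij}}]\quad(i\ne j),\qquad\theta\in\ii\R .
\]
We write $\Id$ for an identity matrix, $\one$ for the column of ones and $e_i$ for the $i$-th unit row. Vector inequalities are componentwise. The symbol $\Ex_x[\xi;Y_\sigma]$ denotes the matrix with entries $\Ex_{x,i}[\xi\ind{Y_\sigma=j}]$.

Let $T_1<T_2<\cdots$ be the arrival times of an independent Poisson process of rate $\gamma>0$, and let $T_0=0$. For discount rates $r\in(0,\infty)^n$ put $\rr=\diag(r)$, $\beta_t=\exp(-\int_0^tr_{Y_u}du)$, $\beta_\infty=0$ and
\[
\Gamma:=\Ex_0[\beta_{T_1};Y_{T_1}]=\gamma(\gamma\Id+\rr-\Lambda)^{-1}.
\]
We use the augmented filtration generated by $X$, $Y$ and the Poisson process. An admissible strategy is a pair $(D,R)$ of nondecreasing c\`adl\`ag adapted processes with $D_{0-}=R_{0-}=0$, such that $D$ moves only at $T_1,T_2,\dots$, $U:=X-D+R\ge0$, and $\Ex_{x,i}\int\beta_t\,dR_t<\infty$.

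In regime $i$, a unit of capital costs $\phi_i$ and a unit of dividend is worth $\chi_i$. The price vector is the column $p=(\phi,\chi)\in\R^{2n}$, and
\[
V(x,i;p):=\sup_{(D,R)}\Ex_{x,i}\left[\int_{[0,\infty)}\beta_t\,(\chi_{Y_t}\,dD_t-\phi_{Y_t}\,dR_t)\right],\qquad x\in\R .
\]
Prices range over the open cone
\[
\mathcal P:=\{(\phi,\chi):\ \phi>\chi>0,\ (\rr-\Lambda)\phi>0\}.
\]
The last condition says that raising capital early does not pay. The problem of \cite{BWY} corresponds to the half-line $p_s:=(s\one,\one)$, $s>1$, which lies in $\mathcal P$.

For $b\in[0,\infty]^n$, the \emph{barrier strategy} $b$ pays, at each $T_m$ with $m\ge1$, the excess of the surplus over $b_{Y_{T_m}}$, and injects the least capital that keeps $U\ge0$. Our data are the $2n$ numbers $w(p)=(w^0(p),w^\infty(p))$ given by
\begin{equation}\label{eq:w}
w^0_i(p):=V(0,i;p),\qquad w^\infty_i(p):=\sup_x\{V(x,i;p)-\chi_ix\}.
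\end{equation}
The first is the value of a firm without cash. The second is the value, net of cash, of a firm at its dividend barrier.

\begin{proposition}\label{prop:direct}
Assume {\rm(A)}.
\begin{itemize}
\item[(i)] For $p\in\mathcal P$, the function $x\mapsto V(x,i;p)-\chi_ix$ has at most one maximizer $b_i(p)$. Set $b_i(p)=\infty$ if it has none. The barrier strategy $b(p)$ is optimal, and $b:\mathcal P\to[0,\infty]^n$ is continuous.
\item[(ii)] Each coordinate of $b(s):=b(p_s)$ is finite and nondecreasing, tends to $0$ as $s\downarrow1$, and tends to $\infty$ as $s\to\infty$.
\item[(iii)] The functions $V(x,i;\cdot)$ and $w$ are $C^1$ near the half-line. The $2n\times2n$ Jacobian
\[
H(s):=\nabla w(p_s)
\]
extends to a continuous function of locally bounded variation on $[1,\infty)$.
\end{itemize}
\end{proposition}

For the prices $p_s$, barrier optimality is known from \cite{BWY,Noba26}. We include a proof because we need regime-dependent prices and continuity. The proof also gives $H(s)$ a meaning within the constant-price problem. Up to sign and the initial cash, its entries are the expected discounted injections and dividends in each regime of an optimally run firm started at zero or at its barrier; see \eqref{eq:calH} and \eqref{eq:envelope}.

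Define the $2n\times2n$ matrix $\W$ by
\begin{equation}\label{eq:W}
\W(s,\theta)=\Id+\theta\int_1^s\W(t,\theta)\,dH(t),\qquad s\ge1 .
\end{equation}
It is given by a convergent Picard series, is invertible, and is entire in $\theta$. For a barrier strategy $b\in[0,\infty)^n$ and $\theta\in\ii\R$, let $P(\theta;b)$ be the $2n\times n$ matrix with upper and lower blocks
\[
P^0_{ij}=\sum_{m\ge1}\Ex_{0,i}\big[\beta_{T_m}e^{\theta U_{T_m}}\ind{Y_{T_m}=j}\big],\qquad
P^\infty_{ij}=\sum_{m\ge0}\Ex_{b_i,i}\big[\beta_{T_m}e^{\theta U_{T_m}}\ind{Y_{T_m}=j}\big].
\]
These are transforms of the potential measures of the controlled surplus at decision times. Finally, let $\nabla V(x;s)$ be the $n\times2n$ Jacobian of $p\mapsto(V(x,i;p))_{i\in I}$ at $p_s$, and let $\partial_x$ denote the right derivative.

\begin{theorem}\label{thm:main}
Assume {\rm(A)}.
\begin{itemize}
\item[(i)] \emph{Forward equation.} For every $x\in\R$, as measures in $s\in(1,\infty)$,
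\begin{equation}\label{eq:forward}
d\,\nabla V(x;s)=\partial_x\nabla V(x;s)\,dH(s),\qquad d\tr H(s)=-\sum_{i\in I}db_i(s).
\end{equation}
\item[(ii)] \emph{Value function.} For $s>1$, $\theta>0$ and $i\in I$,
\begin{equation}\label{eq:value}
\theta\int_0^\infty e^{-\theta x}\max\{\partial_xV(x,i;p_s),1\}\,dx=s+e_i\,(-\Id,\Id)\,\W(s,\theta)\,p_s .
\end{equation}
\item[(iii)] \emph{Potential measure.} For $s>1$ and $\theta\in\ii\R$,
\begin{equation}\label{eq:potential}
P(\theta;b(s))=\W(s,\theta)^{-1}\begin{pmatrix}\Gamma\\ \Id\end{pmatrix}(\Id-\Gamma)^{-1}.
\end{equation}
\item[(iv)] \emph{Inversion formula.} For $\theta\in\ii\R$,
\begin{equation}\label{eq:inversion}
\gamma\,(\rr-F(\theta))^{-1}=\lim_{s\to\infty}(\Id,-\Id)\,\W(s,\theta)\begin{pmatrix}\Id&0\\0&0\end{pmatrix}\W(s,\theta)^{-1}\begin{pmatrix}\Gamma\\ \Id\end{pmatrix}(\Id-\Gamma)^{-1}.
\end{equation}
\end{itemize}
\end{theorem}

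Formula \eqref{eq:value} gives each barrier $b_i(s)$ and, together with $w^0$, the value function up to that barrier. In this sense $\W$ does for two-sided MAPs what scale functions do in \cite{BWY}. The formulas take $H$ as their input; we do not claim a closed form for $H$ in terms of $F$.

In the next two theorems we compare two models on the same $I$, both satisfying (A). A tilde marks the second one.

\begin{theorem}\label{thm:values}
Suppose that the two models have the same $\gamma$, and that $w=\widetilde w$ on a neighborhood of $\{p_s:s>1\}$. Suppose also that either $(r,\Lambda)=(\widetilde r,\widetilde\Lambda)$, or the slopes $\lim_{x\to\infty}V(x,i;p)/x$, $i\in I$, of the two models agree on that neighborhood. Then $r=\widetilde r$ and $F=\widetilde F$. That is, the models have the same discount rates, generator and L\'evy triplets, and the same law of $J_{ij}$ whenever $\lambda_{ij}>0$.
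\end{theorem}

\begin{theorem}\label{thm:barriers}
\begin{itemize}
\item[(i)] Let $O\subset(0,\infty)^{1+n}$ be open and nonempty. Suppose that, for every common choice of $(\gamma,r)\in O$, we have $b(p)=\widetilde b(p)$ for all $p\in\mathcal P\cap\widetilde{\mathcal P}$. Then $F=\widetilde F$.
\item[(ii)] The set $O$ cannot be replaced by a point. For $n=1$ and any $\gamma,r>0$, there are a L\'evy process with jumps of both signs and a spectrally positive L\'evy process, both satisfying {\rm(A)}, that have the same optimal barrier $b(s)$ for every $s>1$.
\end{itemize}
\end{theorem}

Constant prices alone could not identify every MAP. If all regimes have the same L\'evy process and discount rate, and $J_{ij}=0$, then $V(x,i;p_s)$ does not depend on $\Lambda$.

The proof of Theorem \ref{thm:main} has three steps.
\begin{itemize}
\item[(a)] Differentiate a barrier strategy in the initial surplus and in the barriers, and show that these derivatives satisfy closed linear relations.
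\item[(b)] Use an optimal stopping problem to show that $b(s)$ runs continuously from $0$ to $\infty$, and that the coefficients of the relations along this path are $dH$.
\item[(c)] Integrate from $b=0$, where only $\Gamma$ matters, to $b=\infty$, where the two Wiener--Hopf factors of $X$ appear.
\end{itemize}

\section{Barrier Strategies and an Auxiliary Stopping Problem}\label{sec:aux}

Fix a barrier strategy $b\in[0,\infty]^n$. Let $G(x;b)$ be the $n\times2n$ matrix with entries
\[
G_{ij}=-\Ex_{x,i}\int_{[0,\infty)}\beta_t\ind{Y_t=j}\,dR_t,\qquad G_{i,n+j}=\Ex_{x,i}\int_{[0,\infty)}\beta_t\ind{Y_t=j}\,dD_t .
\]
The performance of the strategy is then $G(x;b)p$. Define
\[
\tau^-:=\inf\{t\ge0:X_t<0\},\qquad\tau^+:=\inf\{T_m:m\ge1,\ X_{T_m}>b_{Y_{T_m}}\},\qquad\tau:=\tau^-\wedge\tau^+,
\]
and $Q(x;b):=(A(x;b),B(x;b))$, where
\[
A(x;b):=\Ex_x[\beta_\tau\ind{\tau^-<\tau^+};Y_\tau],\qquad B(x;b):=\Ex_x[\beta_\tau\ind{\tau^+<\tau^-};Y_\tau].
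\]
We write $\overline G$ and $\overline Q$ for the same matrices when $T_0=0$ is also a decision time. Their $i$-th rows agree with those of $G$ and $Q$ for $x\le b_i$. For $x>b_i$ these rows are $e_iG(b_i;b)+(x-b_i)(0,e_i)$ and $(0,e_i)$. For finite $b$ put
\begin{equation}\label{eq:calH}
\mathcal H(b):=\begin{pmatrix}G(0;b)\\ \overline G(x;b)-x\,(0,\Id)\end{pmatrix},\qquad x>\max_ib_i,
\end{equation}
which does not depend on $x$.

Call $(T_{m-1},T_m]$ the $m$-th period. Let $\xi_m=X_{T_m}-X_{T_{m-1}}$ and $L_m=\sup_{T_{m-1}\le t\le T_m}(X_{T_{m-1}}-X_t)$. The surplus $y_m$ just before the $m$-th decision and the surplus $u_m=U_{T_m}$ after it satisfy
\begin{equation}\label{eq:rec}
y_m=\max\{u_{m-1},L_m\}+\xi_m,\qquad u_m=\min\{y_m,b_{Y_{T_m}}\}.
\end{equation}
The dividend is $y_m-u_m$. In the $m$-th period, $dR$ is the image of Lebesgue measure on $[u_{m-1},L_m)$ under the right-continuous map
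\begin{equation}\label{eq:image}
a\mapsto\inf\{t\ge T_{m-1}:X_t-X_{T_{m-1}}<-a\}.
\end{equation}
The variables $L_m$ and $\xi_m$ are integrable, and $\Ex[\beta_{T_m}]\le(\gamma/(\gamma+\min_ir_i))^m$. Hence $G$ is finite and the strategy is admissible.

We shall use two facts about ties. First, $\tau^-\ne T_m$ a.s.\ for $m\ge1$, by independence. Second, the conditional law of $\xi_m$ given the past up to $T_{m-1}$ has no atoms. Indeed, $\xi_m$ is the sum of some $X^i$ run for an exponential time and an independent variable, so Lemma \ref{lem:support} applies.

\begin{lemma}\label{lem:x}
For $x<x'$ we have $G(x';b)-G(x;b)=\int_x^{x'}Q(y;b)\,dy$, and likewise for $\overline G$ and $\overline Q$. Moreover, $\partial_xG=Q$ everywhere.
\end{lemma}

\begin{proof}
Fix $t$ and the paths of $X-X_0$, $Y$ and the Poisson process. By \eqref{eq:rec}, $R_t$ and $D_t$ are Lipschitz functions of the initial surplus $y$. Exclude the finitely many $y$ for which $X_{T_m}=b_{Y_{T_m}}$ at some $T_m\le t$, or the running infimum of $X$ equals zero at $t$ or at some $T_m\le t$. Now replace $y$ by $y+\varepsilon$, with $|\varepsilon|$ small.

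If $\tau>t$, no control acts on either path. If $\tau=\tau^+\le t$, the first dividend changes by $\varepsilon$ and the controlled paths then coincide. If $\tau=\tau^-\le t$, the injections change by $-\varepsilon$, and the controlled paths coincide by the end of that period, or by time $t$ if this comes first. Hence the derivatives of $-R_t$ and $D_t$ in $y$ are $\ind{\tau=\tau^-\le t}$ and $\ind{\tau=\tau^+\le t}$. Integration over $y\in[x,x']$ gives identities between measures in $t$. Integrating $\beta_t\ind{Y_t=j}$ against them and taking expectations proves the first claim, in both conventions.

As the initial surplus decreases to $x$, the time $\tau^-$ decreases to its value at $x$. Since $Y$ is right-continuous and ties have probability zero, $Q(\cdot;b)$ is right-continuous.
\end{proof}

The next lemma is the source of the forward equation. For $h\in[0,\infty)^n$, let $\partial_h$ be the right derivative in $b$ in the direction $h$.

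\begin{lemma}\label{lem:b}
Let $\theta\in\ii\R$. The functions $G(x;\cdot)$, $\overline G(x;\cdot)$, $\mathcal H$ and $P(\theta;\cdot)$ are Lipschitz on $[0,\infty)^n$, uniformly in $x$. For all $b,h\in[0,\infty)^n$,
\begin{equation}\label{eq:db}
\partial_hG(x)=Q(x)\,\partial_h\mathcal H,\quad \partial_h\overline G(x)=\overline Q(x)\,\partial_h\mathcal H,\quad \partial_hP=-\theta\,(\partial_h\mathcal H)P,\quad\tr\partial_h\mathcal H=-\sum_kh_k .
\end{equation}
\end{lemma}

\begin{proof}
Suppose $b$ changes by at most $\varepsilon$ in each coordinate. By \eqref{eq:rec}, each $u_m$ and $y_m$ changes by at most $\varepsilon$. Each dividend then changes by at most $2\varepsilon$, and in each period $dR$ changes by at most $\varepsilon$ in total variation. This proves the Lipschitz property and justifies differentiation under the expectations.

A dot will denote the pathwise derivative $\partial_h$, and a payment will mean a strictly positive dividend. All $\dot u_m$ are nonnegative, so $\dot y_m=\dot u_{m-1}\ind{L_m\le u_{m-1}}$. On $\{Y_{T_m}=k\}$ we have, a.s.,
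\[
\dot u_m=h_k\quad\text{if }y_m>b_k,\qquad\dot u_m=\dot y_m\quad\text{if }y_m\le b_k .
\]
To check the case $y_m=b_k$, note that it has probability zero on $\{L_m\le u_{m-1}\}$, while on the complement $\dot u_m=\min\{0,h_k\}=0=\dot y_m$. Also $\dot u_0=h_{Y_0}$ if there is a payment at time zero, and $\dot u_0=0$ otherwise. By \eqref{eq:image}, the integral of $\beta_t\ind{Y_t=j}\,dR_t$ over the $m$-th period has derivative $-\dot u_{m-1}\beta_\sigma\ind{Y_\sigma=j}\ind{L_m>u_{m-1}}$, where $\sigma$ is the time at which injections start in that period.

Thus each payment in regime $k$ is reduced by $h_k$. The retained amount stays in the firm until the next injection or payment, where it replaces injected capital or is paid out. Let $M_{ik}(x)$ be the $\Ex_{x,i}$-expectation of the sum of $\beta_{T_m}$ over payments made in regime $k$, and define $\overline M$ in the same way with a decision at time zero. Let $C$ be the $n\times2n$ matrix with $k$-th row $e_kQ(b_k)-(0,e_k)$. The Markov property at payment times gives
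\begin{equation}\label{eq:MC}
\partial_hG(x)=M(x)\diag(h)\,C,\qquad\partial_h\overline G(x)=\overline M(x)\diag(h)\,C .
\end{equation}
Let $\mathcal M$ be the $2n\times n$ matrix with upper block $M(0)$ and lower block $\overline M(x)$, where $x>\max_ib_i$. Then $\partial_h\mathcal H=\mathcal M\diag(h)C$. The strong Markov property at $\tau$ gives $M(x)=Q(x)\mathcal M$ and $\overline M(x)=\overline Q(x)\mathcal M$ for all $x$. With \eqref{eq:MC}, this proves the first two identities.

The $k$-th row of the lower block of $\mathcal M$ is $e_k+e_kM(b_k)=e_k+e_kQ(b_k)\mathcal M$. Hence $C\mathcal M=-\Id$, and the trace identity follows.

Finally, $e^{\theta u_m}$ has derivative $\theta\dot u_me^{\theta u_m}$. Grouping the decision times according to the last payment gives $\partial_hP=\theta\mathcal M\diag(h)K$, where
\[
K_{kj}=\sum_{m\ge0}\Ex_{b_k,k}\big[\beta_{T_m}e^{\theta X_{T_m}}\ind{m=0\text{ or }T_m<\tau}\ind{Y_{T_m}=j}\big].
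\]
The strong Markov property at $\tau$ gives $e_kP^\infty=e_kK+e_kQ(b_k)P$. Therefore $K=-CP$, which proves the third identity.
\end{proof}

We now introduce the auxiliary stopping problem. For $p\in\mathcal P\cup\{p_1\}$, where $p_1=(\one,\one)$, let
\begin{equation}\label{eq:stop}
u(x,i;p):=\sup_\sigma\Ex_{x,i}\big[\beta_{\tau^-}\phi_{Y_{\tau^-}}\ind{\tau^-<\sigma}+\beta_\sigma\chi_{Y_\sigma}\ind{\sigma<\tau^-}\big],
\end{equation}
the supremum being over stopping times with values in $\{T_1,T_2,\dots,\infty\}$. This is a discounted stopping problem in discrete time with bounded rewards. Hence $u$ is the unique bounded solution of
\begin{equation}\label{eq:bellman}
u(x,i)=\Ex_{x,i}\big[\beta_{\tau^-}\phi_{Y_{\tau^-}}\ind{\tau^-<T_1}+\beta_{T_1}\max\{u(X_{T_1},Y_{T_1}),\chi_{Y_{T_1}}\}\ind{T_1<\tau^-}\big],
\end{equation}
and every rule that stops where $u<\chi$ and continues where $u>\chi$ is optimal.

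\begin{lemma}\label{lem:u}
The function $u(\cdot,i;p)$ equals $\phi_i$ on $(-\infty,0)$. On $[0,\infty)$ it is right-continuous, strictly decreasing and $(0,\phi_i]$-valued. It is Lipschitz in $p$. If $\Gamma\chi\le\chi$, then $u(\infty,\cdot;p)=\Gamma\chi$.
\end{lemma}

\begin{proof}
Put $c=(\rr-\Lambda)\phi>0$. By Dynkin's formula, the expectation in \eqref{eq:stop} equals
\begin{equation}\label{eq:dynkin}
\phi_i-\Ex_{x,i}\left[\int_0^{\sigma\wedge\tau^-}\beta_tc_{Y_t}\,dt+\beta_\sigma(\phi-\chi)_{Y_\sigma}\ind{\sigma<\tau^-}\right].
\end{equation}
Write $\tau^-(x)$ for the passage time from the initial surplus $x$. If $0\le x<y$, then \eqref{eq:dynkin} at $x$ exceeds \eqref{eq:dynkin} at $y$ by at least
\[
\Ex\int_0^{T_1}\beta_tc_{Y_t}\ind{\tau^-(x)\le t<\tau^-(y)}\,dt .
\]
This bound does not depend on $\sigma$. It is positive by Lemma \ref{lem:support}, applied before the first regime switch. So $u$ is strictly decreasing on $[0,\infty)$ and, being nonnegative, positive.

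For each $\sigma$, \eqref{eq:dynkin} is right-continuous in $x$, and a nonincreasing supremum of right-continuous functions is right-continuous. The Lipschitz property is clear from \eqref{eq:stop}. Letting $x\to\infty$ in \eqref{eq:bellman} gives $u(\infty)=\Gamma\max\{u(\infty),\chi\}$. This equation has a unique solution, which is $\Gamma\chi$ when $\Gamma\chi\le\chi$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:direct}]
(i) Put $b_i=\inf\{x\ge0:u(x,i)\le\chi_i\}$. Then $u(x,i)>\chi_i$ for $x<b_i$ and $u(x,i)<\chi_i$ for $x>b_i$. For a fixed $x$ these inequalities persist under small changes of $p$, so $b$ is continuous in $p$. Since $X_{T_m}$ has no atoms, $\tau^+$ is optimal in \eqref{eq:stop}. By Lemma \ref{lem:x}, the performance $J=G(\cdot;b)p$ therefore satisfies
\begin{equation}\label{eq:Ju}
\partial_xJ=Q(\cdot;b)p=u .
\end{equation}
Consequently $\chi_jd+J(y-d,j)$ is maximized over $d\ge0$ at $d=(y-b_j)^+$.

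Let $(D,R)$ be admissible. The process $\beta_t\phi_{Y_t}$ is the optional projection of $\int_t^\infty\beta_vc_{Y_v}\,dv$, so
\[
\Ex_{x,i}\int_{[0,\infty)}\beta_t\phi_{Y_t}\,dR_t=\Ex_{x,i}\int_0^\infty\beta_tc_{Y_t}R_t\,dt .
\]
We may thus replace $R$ by the smallest injection process compatible with $D$. The Markov property of the barrier strategy and the maximization above then give, by induction on $m$,
\[
J(x,i)\ge\Ex_{x,i}\left[\int_{[0,T_m]}\beta_t(\chi_{Y_t}\,dD_t-\phi_{Y_t}\,dR_t)+\beta_{T_m}J(U_{T_m},Y_{T_m})\right].
\]
A dividend larger than the surplus is covered by this argument, because $J(y,j)=\phi_jy+J(0,j)$ for $y<0$. Since $J$ is bounded below on $[0,\infty)$, letting $m\to\infty$ gives $J\ge V$. Hence $V=J$ and $\partial_xV=u$, and (i) follows.

(ii) The barriers are finite because $\Gamma\one<\one$. The function $u(x,i;p_s)$ is nondecreasing in $s$ and is at least $s\,\Ex_{x,i}[\beta_{\tau^-}]$, which tends to infinity. Finally $u(x,i;p_1)<1$ for $x>0$, so $b_i(s)\le x$ for $s$ near $1$.

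(iii) Near the half-line $b(p)$ is finite. For $p,p'$ in that region, optimality and \eqref{eq:w} give $w(p')\ge\mathcal H(b(p))p'$, with equality when $p'=p$. Hence
\[
\mathcal H(b(p))(p'-p)\le w(p')-w(p)\le\mathcal H(b(p'))(p'-p).
\]
The same inequalities hold for $V$ and $G$. By continuity, $w$ and $V$ are $C^1$, and
\begin{equation}\label{eq:envelope}
H(s)=\mathcal H(b(s)),\qquad\nabla V(x;s)=G(x;b(s)).
\end{equation}
Set $b(1)=0$. The remaining claims follow from (ii) and the Lipschitz property of $\mathcal H$.
\end{proof}

For $b\in(0,\infty)^n$, let $\kappa=\inf\{t\ge0:R_t>0\}$ under the barrier strategy $b$, and put
\[
\rho_{ij}(b):=\Ex_{b_i,i}\big[\beta_\kappa\ind{Y_\kappa=j}\big].
\]

\begin{lemma}\label{lem:rho}
Let $b\in(0,\infty)^n$, $\phi>0$ and $(\rr-\Lambda)\phi>0$. Then $p=(\phi,\rho(b)\phi)$ belongs to $\mathcal P$ and $b(p)=b$. Conversely, if $p=(\phi,\chi)\in\mathcal P$ and $b(p)=b$, then $\rho(b)\phi\le\chi$.
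\end{lemma}

\begin{proof}
Let $\chi=\rho(b)\phi$ and $\widehat u(x,i)=\Ex_{x,i}[\beta_\kappa\phi_{Y_\kappa}]=\phi_i-\Ex_{x,i}\int_0^\kappa\beta_tc_{Y_t}\,dt$. Starting from $b_i$, the time $\kappa$ is positive a.s.\ and finite with positive probability. Hence $0<\chi<\phi$. Since $\kappa$ is nondecreasing in $x$, the function $\widehat u$ is nonincreasing, and $\widehat u(b_i,i)=\chi_i$. Thus $\widehat u(x\wedge b_i,i)=\max\{\widehat u(x,i),\chi_i\}$. The Markov property at $T_1$ now shows that $\widehat u$ solves \eqref{eq:bellman}. So $u=\widehat u$, and strict monotonicity gives $b(p)=b$.

For the converse, let $A_b$ and $B_b$ have rows $e_iA(b_i;b)$ and $e_iB(b_i;b)$. Right-continuity gives $u(b_i,i)\le\chi_i$, which by \eqref{eq:Ju} reads $A_b\phi+B_b\chi\le\chi$. By the strong Markov property, $\rho(b)=(\Id-B_b)^{-1}A_b$. The matrix $(\Id-B_b)^{-1}=\sum_{k\ge0}B_b^k$ is nonnegative, and the claim follows.
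\end{proof}

\section{Proofs of the Main Results}\label{sec:proofs}

Let $A_\infty(x):=\Ex_x[\beta_{\tau^-};Y_{\tau^-}]$ and $\underline X_t:=\inf_{v\le t}X_v$. The matrix $A_\infty$ is integrable on $(0,\infty)$, its integral being the expected discounted injection from zero when no dividends are paid. For $\theta\in\ii\R$ put
\[
S^-(\theta):=\Id-\theta\int_0^\infty e^{-\theta x}A_\infty(x)\,dx,\qquad
S^+(\theta):=\sum_{m\ge1}\Ex_0\big[\beta_{T_m}e^{\theta(X_{T_m}-\underline X_{T_m})};Y_{T_m}\big].
\]
We need the following form of the classical Wiener--Hopf factorization.

\begin{lemma}\label{lem:WH}
For $\theta\in\ii\R$ we have $\gamma(\rr-F(\theta))^{-1}=S^-(\theta)S^+(\theta)$.
\end{lemma}

\begin{proof}
Since $\Ex_0[\beta_te^{\theta X_t};Y_t]=e^{t(F(\theta)-\rr)}$, the left side is $\sum_{m\ge1}\Ex_0[\beta_{T_m}e^{\theta X_{T_m}};Y_{T_m}]$. Insert the identity
\[
e^{\theta X_t}=e^{\theta(X_t-\underline X_t)}\Big(1-\theta\int_0^\infty e^{-\theta x}\ind{\underline X_t<-x}\,dx\Big).
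\]
At the first passage time below $-x$ we have $X=\underline X$. By the strong Markov property at this time, the sum containing the indicator equals $A_\infty(x)S^+(\theta)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The path $b(s)$, $s\ge1$, is continuous and nondecreasing. It becomes Lipschitz when parametrized by $\sum_ib_i(s)$. Along it, each function in Lemma \ref{lem:b} is Lipschitz in the new parameter. Wherever the path has a tangent $h\ge0$, the right derivative of that function is given by $\partial_h$. Integrating \eqref{eq:db} and returning to the parameter $s$, we get from \eqref{eq:envelope}
\begin{equation}\label{eq:path}
dG(x)=Q(x)\,dH,\quad d\overline G(x)=\overline Q(x)\,dH,\quad dP=-\theta\,dH\,P,\quad d\tr H=-\sum_idb_i .
\end{equation}
Together with Lemma \ref{lem:x} and \eqref{eq:envelope}, this proves (i).

For (ii), define
\[
\Theta(s,\theta):=(-\Id,\Id)+\theta\int_0^\infty e^{-\theta x}\big(\overline Q(x;b(s))-(0,\Id)\big)\,dx .
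\]
The integrand vanishes for $x>\max_ib_i(s)$. Hence $\Theta$ is entire in $\theta$, and $\Theta(1,\theta)=(-\Id,\Id)$. For $\theta>0$, Lemma \ref{lem:x} gives
\[
\Theta+(\Id,0)=\theta\int_0^\infty e^{-\theta x}\overline Q(x)\,dx=\theta^2\int_0^\infty e^{-\theta x}\overline G(x)\,dx-\theta\,(\Id,0)H .
\]
By \eqref{eq:path} and Fubini's theorem,
\[
d\Theta=\theta\Big(\theta\int_0^\infty e^{-\theta x}\overline Q(x)\,dx-(\Id,0)\Big)dH=\theta\,\Theta\,dH .
\]
Uniqueness for this linear equation yields
\begin{equation}\label{eq:Theta}
\Theta(s,\theta)=(-\Id,\Id)\,\W(s,\theta),
\end{equation}
first for $\theta>0$ and then, by analyticity, for all $\theta\in\mathbb C$. By \eqref{eq:Ju}, $e_i\overline Q(x;b(s))p_s=\max\{\partial_xV(x,i;p_s),1\}$ for a.e.\ $x$. Multiplying \eqref{eq:Theta} by $p_s$ gives \eqref{eq:value}.

For (iii), \eqref{eq:W} and \eqref{eq:path} show that $\W P$ is constant in $s$. At $s=1$ all barriers vanish, so $U_{T_m}=0$. Hence $P^0=\sum_{m\ge1}\Gamma^m$ and $P^\infty=\sum_{m\ge0}\Gamma^m$ there. This proves \eqref{eq:potential}.

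For (iv), \eqref{eq:Theta} and \eqref{eq:potential} show that the matrix under the limit in \eqref{eq:inversion} equals
\[
\Big(\Id-\theta\int_0^\infty e^{-\theta x}\overline A(x;b(s))\,dx\Big)P^0(\theta;b(s)),
\]
where $\overline A$ is the left block of $\overline Q$. As $s\to\infty$ all barriers tend to infinity, and so does the time of the first payment. Therefore $\overline A(x;b(s))\uparrow A_\infty(x)$ and $P^0(\theta;b(s))\to S^+(\theta)$. By dominated convergence the product tends to $S^-(\theta)S^+(\theta)$, and Lemma \ref{lem:WH} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:values}]
Near the half-line $\Gamma\chi<\chi$. By Lemma \ref{lem:u} and $\partial_xV=u$, the vector of slopes at infinity is then $\Gamma\chi$. Under either hypothesis we thus have $\Gamma=\widetilde\Gamma$. This matrix determines $\rr-\Lambda=\gamma(\Gamma^{-1}-\Id)$, and hence $r=(\rr-\Lambda)\one$. From $w=\widetilde w$ we get $H=\widetilde H$ and $\W=\widetilde{\W}$. Formula \eqref{eq:inversion} now gives $F=\widetilde F$.
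\end{proof}

Let $\mathbb H^2$ be the closed subspace of $L^2(\ii\R)$ formed by the transforms $\int_{-\infty}^0e^{-\theta x}g(x)\,dx$ with $g\in L^2$. By the Paley--Wiener theorem it is the Hardy space of the half-plane $\operatorname{Re}\theta<0$. It is preserved under multiplication by bounded analytic functions on that half-plane.

\begin{proof}[Proof of Theorem \ref{thm:barriers}]
Part (ii) is proved in Appendix \ref{app:B}. We prove (i) in three steps.

\emph{Step 1: the barriers determine $A_\infty$ for every $r$.} Fix $(\gamma,r)\in O$ and $x>0$. Take $\phi$ so close to $\one$ that $(\rr-\Lambda)\phi>0$ and $(\rr-\widetilde\Lambda)\phi>0$. By Lemma \ref{lem:rho}, $p=(\phi,\rho(x\one)\phi)$ lies in $\mathcal P\cap\widetilde{\mathcal P}$, and $\widetilde b(p)=b(p)=x\one$. The converse part of that lemma, applied to the second model, gives $\widetilde\rho(x\one)\phi\le\rho(x\one)\phi$. By symmetry equality holds. As $\phi$ ranges over an open set, $\rho(x\one)=\widetilde\rho(x\one)$.

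A change of Poisson intensity from a fixed $\gamma_0$ to $\gamma$ gives
\[
\rho(x\one)=\Ex^{\gamma_0}_x\big[(\gamma/\gamma_0)^{N_\kappa}e^{-(\gamma-\gamma_0)\kappa}\beta_\kappa\ind{\kappa<\infty};Y_\kappa\big],
\]
where $N$ counts the decision times. On the complex domain $|\gamma|-\operatorname{Re}\gamma<\min_i\operatorname{Re}r_i$, the integrand is analytic in $(\gamma,r)$ and has $L^1$-norm at most one. Hence $\rho(x\one)$ is real-analytic on $(0,\infty)^{1+n}$, and the equality extends from $O$ to all $(\gamma,r)$. Let $\gamma\downarrow0$. Since $\kappa\wedge T_1=\tau^-\wedge T_1$ and $\Ex[\beta_{T_1}]\to0$, we obtain $A_\infty(x)=\widetilde A_\infty(x)$. Thus $S^-=\widetilde S^-$ for every $r\in(0,\infty)^n$.

\emph{Step 2: the entries of $(1-\theta)^{-5}(F-\rr)S^-$ belong to $\mathbb H^2$.} Let $k(y)=y^4e^{-y}/24$ for $y\ge0$, and put
\[
a(x):=\int_0^\infty A_\infty(x+y)k(y)\,dy,\qquad x\in\R .
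\]
The matrix $A_\infty$ is bounded, equals $\Id$ on $(-\infty,0)$ and is integrable on $(0,\infty)$. Hence $a$ is bounded, and its first three derivatives are continuous, bounded and integrable. A direct computation gives $\int_\R e^{-\theta x}a'(x)\,dx=-(1-\theta)^{-5}S^-(\theta)$.

Regard each column of $a$ as a function of $(x,i)$, and let $\mathcal L$ be the generator of $(X,Y)$. For $y\ge0$, the process $X+y$ cannot become negative before $X$ does. So the strong Markov property gives, with $\sigma=t\wedge\tau^-$,
\[
a_{ij}(x)=\Ex_{x,i}[\beta_\sigma\,a_{Y_\sigma j}(X_\sigma)].
\]
Applying Dynkin's formula and letting $t\downarrow0$, we get $(\mathcal L-\rr)a=0$ on $(0,\infty)$. Therefore the integrable function $(\mathcal L-\rr)a'$ vanishes on $(0,\infty)$. Its transform is $-(1-\theta)^{-5}(F-\rr)S^-$, which is $O(|\theta|^{-2})$ and hence square integrable. This proves the claim.

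\emph{Step 3: conclusion.} Put $\Delta=(1-\theta)^{-5}(F-\widetilde F)$, which is bounded and square integrable on $\ii\R$. By Steps 1 and 2, the entries of $\Delta S^-$ lie in $\mathbb H^2$. The matrix $S^+$ is bounded and analytic on $\operatorname{Re}\theta<0$. By Lemma \ref{lem:WH}, the entries of $\Delta(\rr-F)^{-1}$ therefore lie in $\mathbb H^2$ for every $r$.

Fix $j$ and $r_j=q>0$, and let $r_l\to\infty$ for all $l\neq j$. The matrices $(\rr-F)^{-1}$ are uniformly bounded and converge pointwise to $e_j^{\top}e_j/(q-F_{jj})$. Hence, for all $i$ and all $q>0$,
\[
\frac{\Delta_{ij}}{q-F_{jj}}=\int_0^\infty e^{-qt}\,\Delta_{ij}\,e^{tF_{jj}}\,dt\ \in\ \mathbb H^2 .
\]
Pair this with an element of the orthogonal complement of $\mathbb H^2$. Uniqueness of Laplace transforms and continuity in $t$ show that $\Delta_{ij}\,\Ex[e^{\theta X^j_t}]\in\mathbb H^2$ for every $t\ge0$. Since $X^j$ is not a subordinator, Lemma \ref{lem:hardy} gives $\Delta_{ij}=0$.
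\end{proof}

\section{Illustration with a Single Regime}\label{sec:one}

Let $n=1$, and put $V_0(s)=V(0;p_s)$ and $V_\infty(s)=V(b(s);p_s)-b(s)$. The value is homogeneous of degree one in $p$, so no prices off the half-line are needed.

\begin{corollary}\label{cor:one}
Let $X$ be an integrable L\'evy process that is neither a subordinator nor a driftless compound Poisson process. Then \eqref{eq:intro} holds in the sense of measures in $s$. For given $\gamma$ and $r$, any two of the functions $b$, $V_0$, $V_\infty$ on $(1,\infty)$ determine the law of $X$ within this class.
\end{corollary}

\begin{proof}
Euler's identity gives $\nabla V=(V_s,V-sV_s)$, and likewise for $V_0$ and $V_\infty$. Hence
\[
dH=\begin{pmatrix}dV_0'\\ dV_\infty'\end{pmatrix}(1,-s),
\]
and \eqref{eq:forward} becomes \eqref{eq:intro}. In particular $s\,dV_\infty'-dV_0'=db$. So any two of the three functions determine $dH$, and \eqref{eq:inversion} applies with $\Gamma=\gamma/(\gamma+r)$.
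\end{proof}

Suppose now that $X$ is spectrally positive. Let $\psi(\theta)=\log\Ex[e^{-\theta X_1}]$, and let $\Phi>0$ solve $\psi(\Phi)=r+\gamma$. By \cite[Corollary 3.1(ii)]{APY}, quoted as Lemma 3.5 in \cite{BWY},
\[
f(b):=\frac1{\rho(b)}=\frac{\gamma Z_r(b)+rZ_r(b,\Phi)}{r+\gamma},
\]
where the scale functions $Z_r$ and $Z_r(\cdot,\Phi)$ equal $1$ at zero and have Laplace transforms $\psi/(\theta(\psi-r))$ and $(\psi-r-\gamma)/((\theta-\Phi)(\psi-r))$. Thus $f(0)=1$ and, for large $\theta$,
\begin{equation}\label{eq:SP}
\int_0^\infty e^{-\theta x}f'(x)\,dx=\frac{r\Phi}{(r+\gamma)(\theta-\Phi)}\left(1-\frac{\gamma}{\psi(\theta)-r}\right).
\end{equation}
By Lemma \ref{lem:rho}, $b(\cdot)$ is the inverse function of $f$. By \cite[Lemma B.1]{BWY}, the expected discounted injection from zero is $f(b)/f'(b)$. Hence
\[
V_0'(s)=-s\,b'(s).
\]
In the spectrally positive class the two curves therefore reduce to one, and the barrier alone determines $X$. For example, let $X$ be a driftless Brownian motion with volatility $\sigma$, and let $k=\sqrt{2r}/\sigma$. Then $f(b)=\cosh kb+\sqrt{1-\Gamma}\,\sinh kb$, and
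\[
H'(s)=\frac{1}{k\,(s^2-\Gamma)^{3/2}}\begin{pmatrix}\Gamma\\ s\end{pmatrix}(1,-s).
\]
Theorem \ref{thm:barriers}(ii) shows that a barrier curve of spectrally positive form can also come from a process with downward jumps. By Corollary \ref{cor:one}, the curve $V_0$ tells the two processes apart.

\appendix

\section{Two Lemmas on L\'evy Processes}\label{app:A}

\begin{lemma}\label{lem:support}
Let $X$ be a L\'evy process started at zero that is neither a subordinator nor a driftless compound Poisson process. Let $\zeta$ be an independent exponential time of rate $q>0$. Then $X_\zeta$ has no atoms, and $-\underline X_\zeta$ has support $[0,\infty)$.
\end{lemma}

\begin{proof}
The resolvent measures of a L\'evy process that is not compound Poisson have no atoms \cite[Proposition I.15]{Bertoin}. This is the first claim.

The sum of two independent copies of $X_\zeta$ has a law equivalent to that of $X_\zeta$. So the support $\Sigma$ of $X_\zeta$ is a closed additive semigroup. It contains $0$ and some point $-a<0$. Since there are no atoms, $0$ is not isolated in $\Sigma$, so $\Sigma$ contains $(-\infty,0]$ or $[0,\infty)$. In both cases it contains $[-a,0]$.

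The variable $-\underline X_\zeta$ is infinitely divisible, with no drift and with L\'evy measure
\[
\int_0^\infty t^{-1}e^{-qt}\,\mathbb P(-X_t\in dx)\,dt,\qquad x>0;
\]
see \cite[Theorem VI.5]{Bertoin}. This measure charges every interval $(0,\varepsilon)$. A driftless infinitely divisible law on $[0,\infty)$ with this property has support $[0,\infty)$ \cite[Theorem 24.10]{Sato}.
\end{proof}

The second lemma is a variant of the argument in \cite{Kw}.

\begin{lemma}\label{lem:hardy}
Let $X$ be a L\'evy process that is not a subordinator, and let $g(\theta)=\Ex[e^{\theta X_1}]$ for $\theta\in\ii\R$. If $\delta$ is bounded on $\ii\R$ and $\delta g^m\in\mathbb H^2$ for all integers $m\ge0$, then $\delta=0$ a.e.
\end{lemma}

\begin{proof}
Let $\delta_m$ be the analytic extension of $\delta g^m$ to $\operatorname{Re}\theta<0$. It is the Poisson integral of its boundary values, so $|\delta_m|\le\|\delta\|_\infty$. The bounded analytic functions $\delta_m\delta_0^{m-1}$ and $\delta_1^m$ have the same boundary values, so they coincide.

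Suppose $\delta_0\not\equiv0$. Off its zeros, $|\delta_1/\delta_0|^m\,|\delta_0|\le\|\delta\|_\infty$ for all $m$, and therefore $|\delta_1/\delta_0|\le1$. Thus $g$ is the boundary value of a bounded analytic function, and $g/(1-\varepsilon\theta)\in\mathbb H^2$ for each $\varepsilon>0$. This means that $X_1+\varepsilon\zeta\ge0$ a.s., where $\zeta$ is an independent standard exponential variable. Letting $\varepsilon\downarrow0$ gives $X_1\ge0$ a.s. So $X$ is a subordinator, a contradiction.
\end{proof}

\section{Proof of Theorem \ref{thm:barriers}(ii)}\label{app:B}

Let $X^\varepsilon$ have drift $-1$, upward $\mathrm{Exp}(1)$ jumps at rate $1$, and downward jumps of exponential size with mean $1/c$ at rate $\varepsilon\ge0$. Let $f_\varepsilon=1/\rho$ for this process. We show that, for a large fixed $c$ and small $\varepsilon>0$, some spectrally positive process has the same function $f_\varepsilon$. As $f_\varepsilon$ is continuous and runs from $1$ to $\infty$, Lemma \ref{lem:rho} then gives the same $b(s)$ for all $s>1$. Below, $o(1)$ refers to $\varepsilon\downarrow0$ and is uniform in $b$, $x$ and $\theta$.

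\emph{Step 1: the form of $f_\varepsilon$.} Under the barrier strategy $b$, let $v(x)=\Ex_x[e^{-r\kappa}]$, so that $v=1$ on $(-\infty,0]$. Put
\[
y(x)=\Big(v(x),\ \int_0^\infty v(x+t)e^{-t}\,dt,\ \int_0^\infty v(x-t)\,ce^{-ct}\,dt\Big)^{\top}.
\]
Conditioning on the first jump or decision time shows that $y$ is continuous, that $y'=N_ry$ on $(0,b)$, and that $y'=N_{r+\gamma}y+\gamma v(b)e_1^\top$ on $(b,\infty)$. Here
\[
N_q=\begin{pmatrix}-1-\varepsilon-q&1&\varepsilon\\-1&1&0\\c&0&-c\end{pmatrix}.
\]
At $\varepsilon=0$, the eigenvalues of $N_q$ are $-c$ and the two roots of $\mu^2+q\mu-q=0$. Denote those of $N_r$ by $\mu_1>0>\mu_2>\mu_3$, choosing $c>2|\mu_2|+3$ at $\varepsilon=0$. They remain simple and real for small $\varepsilon$.

The matrix $N_{r+\gamma}$ has one positive eigenvalue $\nu$. Let $l$ be its left eigenvector with $l_2=1$. Since $y$ is bounded on $(b,\infty)$, we must have $\ell y(b)=0$, where $\ell=l+(\gamma l_1/\nu)e_1$. The row $\ell$ is independent of $b$ and continuous in $\varepsilon$, and $\ell_3=0$ at $\varepsilon=0$.

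We have $y(0)=y^0+\eta y^1$ for some $\eta$, with $y^0=(1,0,1)^\top$ and $y^1=(0,1,0)^\top$. Write $E=e^{bN_r}$. Eliminating $\eta$ from $\rho(b)=e_1Ey(0)$ and $\ell Ey(0)=0$ gives
\[
f_\varepsilon(b)=\frac{\ell Ey^1}{(e_1Ey^0)(\ell Ey^1)-(e_1Ey^1)(\ell Ey^0)}=\frac{\sum_ka_ke^{\mu_kb}}{\sum_{j<k}a_{jk}e^{(\mu_j+\mu_k)b}} .
\]
The coefficients are continuous in $\varepsilon$. At $\varepsilon=0$ the eigenvector for $\mu_3$ is $e_3^\top$, which both $e_1$ and $\ell$ annihilate. So $a_3=a_{13}=a_{23}=0$ and $a_{12}=1$ there. For small $\varepsilon$ the denominator is therefore positive, and by the choice of $c$,
\begin{equation}\label{eq:feps}
f_\varepsilon(b)=\alpha_1e^{-\mu_1b}+\alpha_2e^{-\mu_2b}+e^{-3b}g_\varepsilon(b),\qquad f_\varepsilon(0)=1 .
\end{equation}
Here $\alpha_1,\alpha_2$ are continuous in $\varepsilon$, and $g_\varepsilon$ and each of its derivatives are $o(1)$ on $[0,\infty)$.

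\emph{Step 2: a candidate exponent.} Put $\Phi_\varepsilon=(r+\gamma)f_\varepsilon'(0)/r$, and define $\psi_\varepsilon$ by requiring \eqref{eq:SP} to hold for $(f_\varepsilon,\Phi_\varepsilon,\psi_\varepsilon)$. With hats denoting Laplace transforms, this means
\begin{equation}\label{eq:psieps}
\frac{\gamma}{\psi_\varepsilon(\theta)-r}=1-\frac{(\theta-\Phi_\varepsilon)\,\widehat{f_\varepsilon'}(\theta)}{f_\varepsilon'(0)}=\frac{\Phi_\varepsilon\widehat{f_\varepsilon'}(\theta)-\widehat{f_\varepsilon''}(\theta)}{f_\varepsilon'(0)} .
\end{equation}
By \eqref{eq:feps}, these functions extend meromorphically to $\operatorname{Re}\theta>-3$. At $\varepsilon=0$ we recover the true exponent
\[
\psi_0(\theta)=\theta-1+\frac1{1+\theta},
\]
and $\Phi_0>-\mu_2$. So $\widehat{f_\varepsilon'}(\Phi_\varepsilon)$ is finite for small $\varepsilon$, and \eqref{eq:psieps} gives $\psi_\varepsilon(\Phi_\varepsilon)=r+\gamma$. The continuation of $\widehat{f_\varepsilon'}=\theta\widehat f_\varepsilon-1$ equals $-1$ at zero, so \eqref{eq:psieps} also gives $\psi_\varepsilon(0)=0$.

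\emph{Step 3: the candidate is a Laplace exponent.} Work on $\operatorname{Re}\theta\ge-2$. By \eqref{eq:feps}, \eqref{eq:psieps} and repeated integration by parts,
\[
\frac{(\theta+\mu_1)(\theta+\mu_2)}{\psi_\varepsilon(\theta)-r}=1+\theta+(\theta+3)k_\varepsilon(\theta),
\]
where $k_\varepsilon$ is analytic and has an expansion
\begin{equation}\label{eq:exp}
k_\varepsilon(\theta)=\sum_{j=0}^{2}\frac{k_{\varepsilon,j}}{(\theta+3)^{j}}+\frac{o(1)}{|\theta+3|^{3}},\qquad\text{with constants }k_{\varepsilon,j}\to0 .
\end{equation}
By Rouch\'e's theorem, $\psi_\varepsilon$ has exactly one pole $-a_\varepsilon$ in this half-plane. The pole is simple and real, and both $a_\varepsilon$ and the residue $n_\varepsilon$ tend to $1$.

Remove the polar parts from $\psi_\varepsilon$ and $\psi_0$ and subtract. Outside a small disc around $-1$, the result is $\theta+3$ times a function with an expansion of the form \eqref{eq:exp}. Inside the disc it is $o(1)$, by the maximum principle. Therefore
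\[
\psi_\varepsilon(\theta)=d_\varepsilon\theta-m_\varepsilon+\frac{n_\varepsilon}{\theta+a_\varepsilon}+\frac{z_\varepsilon}{\theta+3}+\omega_\varepsilon(\theta),
\]
where $d_\varepsilon,m_\varepsilon\to1$, $z_\varepsilon\to0$, and $\omega_\varepsilon$ is analytic with $|\omega_\varepsilon(\theta)|\le o(1)|\theta+3|^{-2}$.

Inversion along $\operatorname{Re}\theta=-2$ shows that $\omega_\varepsilon$ is the Laplace transform of a real function on $(0,\infty)$ bounded by $o(1)e^{-2x}$. The last three terms are thus the transform of
\[
\pi_\varepsilon(x)=n_\varepsilon e^{-a_\varepsilon x}+o(1)e^{-2x},
\]
which is positive on $(0,\infty)$ for small $\varepsilon$. Since $\psi_\varepsilon(0)=0$,
\[
\psi_\varepsilon(\theta)=d_\varepsilon\theta+\int_0^\infty(e^{-\theta x}-1)\,\pi_\varepsilon(x)\,dx .
\]
This is the Laplace exponent of a spectrally positive process satisfying (A). Because $\psi_\varepsilon(\Phi_\varepsilon)=r+\gamma$, formula \eqref{eq:SP} shows that its function $f$ equals $f_\varepsilon$. \qed

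\begin{thebibliography}{99}
\bibitem{APP} F. Avram, Z. Palmowski and M. Pistorius. On the optimal dividend problem for a spectrally negative L\'evy process. \emph{Ann. Appl. Probab.} 17, 2007.
\bibitem{APY} F. Avram, J.-L. P\'erez and K. Yamazaki. Spectrally negative L\'evy processes with Parisian reflection below and classical reflection above. \emph{Stochastic Process. Appl.} 128, 2018.
\bibitem{BKY} E. Bayraktar, A. Kyprianou and K. Yamazaki. On optimal dividends in the dual model. \emph{ASTIN Bull.} 43, 2013.
\bibitem{Bertoin} J. Bertoin. \emph{L\'evy Processes}. Cambridge University Press, 1996.
\bibitem{BWY} L. Bo, W. Wang and K. Yan. De Finetti's Poissonian dividend control problem under spectrally positive Markov additive process. arXiv:2311.04555.
\bibitem{DF} B. De Finetti. Su un'impostazione alternativa della teoria collettiva del rischio. \emph{Trans. XVth Int. Congress of Actuaries} 2, 1957.
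\bibitem{Dupire} B. Dupire. Pricing with a smile. \emph{Risk} 7, 1994.
\bibitem{F1} S. Fourati. Krein's theory applied to fluctuations of L\'evy processes. arXiv:math/0508612.
\bibitem{F2} S. Fourati. Fluctuations of L\'evy processes and scattering theory. arXiv:math/0701271.
\bibitem{HK} D. Hobson and M. Klimmek. Constructing time-homogeneous generalised diffusions consistent with optimal stopping values. arXiv:1005.0160.
\bibitem{KS} I. Karatzas and S. Shreve. Connections between optimal stopping and singular stochastic control II: reflected follower problems. \emph{SIAM J. Control Optim.} 23, 1985.
\bibitem{Klimmek} M. Klimmek. Parameter dependent optimal thresholds, indifference levels and inverse optimal stopping problems. arXiv:1302.2769.
\bibitem{Kw} M. Kwa\'snicki. Random walks are determined by their trace on the positive half-line. \emph{Ann. H. Lebesgue} 3, 2020.
\bibitem{Mata} D. Mata, H. Moreno-Franco, K. Noba and J.-L. P\'erez. On the bailout dividend problem with periodic dividend payments for spectrally negative Markov additive processes. arXiv:2207.01126.
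\bibitem{MNPY} D. Mata L\'opez, K. Noba, J.-L. P\'erez and K. Yamazaki. Optimal dividends and capital injection: a general L\'evy model with extensions to regime-switching models. arXiv:2306.12374.
\bibitem{Noba21} K. Noba. On the optimality of double barrier strategies for L\'evy processes. \emph{Stochastic Process. Appl.} 131, 2021.
\bibitem{Noba26} K. Noba. Stochastic control with dividend payments and capital injections for Markov additive processes. arXiv:2604.00190.
\bibitem{NPY} K. Noba, J.-L. P\'erez and X. Yu. On the bail-out dividend problem for spectrally negative Markov additive models. arXiv:1901.03021.
\bibitem{Sato} K. Sato. \emph{L\'evy Processes and Infinitely Divisible Distributions}. Cambridge University Press, 1999.
\bibitem{WYY} W. Wang, K. Yan and X. Yu. Optimal dividend and capital injection under spectrally positive Markov additive models. arXiv:2207.02661.
\end{thebibliography}

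\end{document}
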